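# K-means Recovers a Subset of the ICA Filters when Asked for at Least Five

Claude

*Autonomous unpublished manuscript*

## Abstract

Vinnikov & Shalev-Shwartz (2014) explained the success of K-means as a feature learner by relating it to Independent Component Analysis (ICA). Their analysis uses one pair of centroids for each of the $d$ independent components, whereas in practice the number of centroids is chosen freely. We ask what K-means learns from whitened Laplace sources when it is given $n\neq d$ pairs. Our main result is an exact threshold that does not depend on the dimension. For $n<d$, the optimal centroids of cosine-K-means are all ICA filters if and only if $n\ge5$. The proof also gives a stability bound, from which it follows that five filters can be estimated from $O(d)$ whitened examples. We then describe what surplus centroids learn, for both cosine and standard K-means. With $d^{\alpha}$ centroids in high dimension, $\alpha\ge1$, a typical centroid combines $\lfloor\alpha\rfloor$ filters of equal weight and one more of relative weight $\alpha-\lfloor\alpha\rfloor$.

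## 1. Introduction

K-means applied to whitened image patches produces good features, and its centroids look like the filters found by ICA (Coates et al., 2011). Vinnikov & Shalev-Shwartz (2014) proposed an explanation. Whitening turns ICA data into a rotation of independent sources, and sparse sources should draw the centroids to the rotated axes. They proved this for two Laplace sources and a variant called cosine-K-means, and conjectured it for $d$ sources and $2d$ centroids.

The number of centroids, however, is a parameter that the user tunes. If K-means is an ICA algorithm, we might expect a smaller dictionary to contain some of the filters and a larger one to repeat them. In this work we determine when these expectations are correct. The first is false for one, two, three or four pairs of centroids and true from five pairs on, in every dimension. The second is approximately true up to $d^{1+o(1)}$ centroids and false for every larger power of $d$.

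The underlying problem is to maximize the expected largest of $n$ absolute projections of a Laplace vector. For a Gaussian vector, every orthonormal system is optimal (Šidák, 1967). For a Laplace vector and $n=1$, the axes are the *worst* directions (Averkamp & Houdré, 2003; Eskenazis et al., 2018, Theorem 3). Much is known about a single weighted sum of exponential variables, including tail bounds (Gluskin & Kwapień, 1995; Li & Tkocz, 2023) and sharp moment inequalities (Brazitikos et al., 2026). For several sums, the expected maximum is known up to universal constants (Talagrand, 1994), which is too coarse to locate the maximizers. To our knowledge, they have not been determined for any $1<n<d$.

## 2. Background and Basic Definitions

### 2.1. Independent Component Analysis (ICA)

Let $s\in\mathbb R^d$ have independent coordinates with the Laplace density $\frac12e^{-|t|}$. We observe $As$ for an invertible mixing matrix $A$. The *filters* are the rows of $A^{-1}$.

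Our sources have variance 2, so we whiten to covariance $2I$. Like Vinnikov & Shalev-Shwartz (2014), we assume that an exact whitening matrix $T$ is available. Then $U=TA$ is orthogonal. Their `Cluster-ICA` algorithm clusters the whitened data $Us$ and maps each centroid $c$ to $T^\top c$. This is a filter, up to sign, exactly when $U^\top c=\pm e_i$ for some $i$.

Both objectives below are rotation invariant, so we take $U=I$. We call the vectors $\pm e_i$ *axes*, and regard $e_i$ and $-e_i$ as the same axis. Recovering a filter then means placing a centroid on an axis.

### 2.2. K-means

*Standard K-means* with $2n$ centroids minimizes
$$\mathbb E\min_{j\in[2n]}\|s-\mu^{(j)}\|_2^2. \tag{1}$$
*Cosine-K-means* restricts the centroids to $n$ pairs $\pm c^{(j)}$ of unit vectors. Equivalently, it maximizes
$$J(c^{(1)},\dots,c^{(n)})=\mathbb E\max_{j\in[n]}|\langle s,c^{(j)}\rangle|. \tag{2}$$
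Throughout, we study global optima.

### 2.3. Additional Notation

Let $H_n=1+\frac12+\dots+\frac1n$. This is the mean of the largest of $n$ independent standard exponential variables, and hence the value of $J$ at $n$ distinct axes. For a unit vector $c$, define
$$F(t)=1-e^{-t},\qquad G_c(t)=\mathbb P(|\langle s,c\rangle|\le t),\qquad \eta(c)=\sum_{i<j}c_i^2c_j^2=\tfrac12\big(1-\|c\|_4^4\big).$$
The quantity $\eta(c)\in[0,\frac12)$ vanishes exactly on the axes, where $G_c=F$. The squared distance from $c$ to the nearest axis is $2(1-\|c\|_\infty)\le4\eta(c)$.

## 3. Why the number of centroids matters

A pure source has a heavier tail than a mixture of sources with the same variance, but it is also more often close to zero. Heavy tails pay off in Equation (2) only when the maximum is taken over enough terms.

To see how many terms are needed, let $n<d$ and $c^*=(e_n+e_{n+1})/\sqrt2$. Then $1-G_{c^*}(t)=(1+t/\sqrt2)e^{-\sqrt2t}$, and by independence
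$$
\begin{aligned}
J(e_1,\dots,e_{n-1},c^*)-H_n&=\int_0^\infty F^{n-1}(F-G_{c^*})\,dt\\
&=\sum_{j=0}^{n-1}(-1)^j\binom{n-1}{j}\left(\frac1{j+\sqrt2}+\frac1{\sqrt2\,(j+\sqrt2)^2}\right)-\frac1n .
\end{aligned}\tag{3}
$$

| $n$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Equation (3) | 0.060660 | 0.025126 | 0.009812 | 0.001888 | −0.002655 |

*Table 1. The gain from replacing one axis by a mixture of two sources.*

This competitor beats the axes up to $n=4$. We will show that from $n=5$ on, no competitor does.

## 4. Main results

### 4.1. Fewer pairs than sources

**Theorem 1.**

1. *Let $n\ge5$ and $\gamma_n=4\cdot10^{-4}\,(0.86)^{n-5}$. For every $d$ and all unit vectors $c^{(1)},\dots,c^{(n)}\in\mathbb R^d$,*
$$J(c^{(1)},\dots,c^{(n)})\le H_n-\gamma_n\sum_{j=1}^n\eta(c^{(j)}). \tag{4}$$
*For $5\le n\le d$, the maximizers of Equation (2) are exactly the systems of $n$ distinct axes.*
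2. *If $n\le4$ and $n<d$, or if $n>d\ge2$, then every maximizer of Equation (2) contains a vector that is not an axis.*

By Lemma 3 of Vinnikov & Shalev-Shwartz (2014), the boundary case $n=d$ gives their Conjecture 1 for all $d\ge5$. The theorem makes no claim about $n=d\le4$.

Since $\gamma_n$ does not depend on $d$, a fixed number of filters can be estimated from a sample whose size is linear in the dimension.

**Corollary 1.** *For every $n\ge5$ and $\epsilon,\delta>0$ there is a constant $C$ with the following property. Let $d\ge n$, and let $\hat c^{(1)},\dots,\hat c^{(n)}$ maximize the empirical version of Equation (2) on $m\ge Cd$ i.i.d. examples. With probability at least $1-\delta$, these vectors lie within distance $\epsilon$ of $n$ distinct axes.*

*Proof.* The class of unit linear forms has expected Rademacher complexity at most $\sqrt{2d/m}$. By the contraction lemma and the identity $2\max(a,b)=a+b+|a-b|$, this complexity is subadditive under maxima. Symmetrization (Shalev-Shwartz & Ben-David, 2014, Chapter 26) therefore shows that the gap $g=H_n-J(\hat c)\ge0$ satisfies $\mathbb Eg\le4n\sqrt{2d/m}$.

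By Equation (4), each $\hat c^{(j)}$ is within $2\sqrt{g/\gamma_n}$ of an axis. The function $J$ is $\sqrt2$-Lipschitz in each argument. So if two of these axes coincide, then $J(\hat c)\le H_{n-1}+2n\sqrt{2g/\gamma_n}$, which is impossible for small $g$. Markov's inequality completes the proof. □

### 4.2. Many centroids

For $\alpha\ge1$, let
$$z=(\underbrace{1,\dots,1}_{\lfloor\alpha\rfloor},\ \alpha-\lfloor\alpha\rfloor,\ 0,\dots,0)\in\mathbb R^d,\qquad R=\|z\|_2,$$
and let $Z$ be the set of all signed permutations of $z$. In source coding, such a set is called a permutation code (Berger et al., 1972).

**Theorem 2.** *Let $n,d\to\infty$, put $\ell=\log\min(n,d)$, and suppose that $(\log n)/\ell\to\alpha<\infty$.*

1. *The maximum of Equation (2) is $(R+o(1))\ell$. For any maximizer, the centroid $c(s)$ to which $s$ is assigned satisfies $\mathbb E\operatorname{dist}(c(s),Z/R)^2\to0$.*
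2. *The minimum of Equation (1) is $2d-(R^2+o(1))\ell^2$. For any minimizer, the centroid $\mu(s)$ to which $s$ is assigned satisfies $\mathbb E\operatorname{dist}(\mu(s)/\ell,Z)^2\to0$.*

If $n\le d^{1+o(1)}$, then $\alpha=1$ and $Z$ is the set of axes. If $n=d^{3/2}$, then a typical centroid is close to a direction $\pm e_i\pm\frac12e_j$. The proof is in Appendix B.

## 5. Proof of Theorem 1

We first reduce the problem to one centroid at a time. We use Theorem 16 of Eskenazis et al. (2018): if $s$ has independent coordinates that are scale mixtures of centered Gaussians, as Laplace variables are, then
$$\mathbb P(s\in K\cap K')\ge\mathbb P(s\in K)\,\mathbb P(s\in K')$$
for all origin-symmetric convex sets $K,K'$. Applying this repeatedly to the slabs $\{|\langle s,c^{(j)}\rangle|\le t\}$ gives
$$H_n-J(c^{(1)},\dots,c^{(n)})\ge\int_0^\infty F^n\Big(\prod_{j=1}^n(1+y_{c^{(j)}})-1\Big)dt,\qquad\text{where } y_c=\frac{G_c}{F}-1. \tag{5}$$

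We need three lemmas about a unit vector $c$ with $\eta(c)>0$. They are proved in Appendix A. Let $t_0=1.97$. The first lemma says that the tail of a pure source overtakes that of a mixture once, and never early.

**Lemma 1.** *There is $t_c>t_0$ such that $y_c<0$ on $(0,t_c)$ and $y_c>0$ on $(t_c,\infty)$.*

The second extends the sign of the last entry of Table 1 to all mixtures.

**Lemma 2.** $\displaystyle\int_0^\infty F^5y_c\,dt\ge0.0058\,\eta(c)$.

The third bounds the cost of changing several centroids at once.

**Lemma 3.** $\displaystyle\int_{t_0}^\infty F^5\big(y_c-\log(1+y_c)\big)dt\le0.0054\,\eta(c)$.

*Proof of Theorem 1.* Define $\lambda_c=y_c$ on $(0,t_0]$ and $\lambda_c=\log(1+y_c)$ on $(t_0,\infty)$. For every $t>0$,
$$\prod_j(1+y_{c^{(j)}})-1\ge\sum_j\lambda_{c^{(j)}}.$$
For $t\le t_0$ this is the Weierstrass product inequality, since by Lemma 1 all the $y_{c^{(j)}}$ lie in $[-1,0]$. For $t>t_0$ it is the inequality $p-1\ge\log p$.

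If $c$ is an axis, then $\lambda_c=0$. Otherwise $\lambda_c(t)$ has the sign of $t-t_c$. Since $F$ is increasing and $F(t_0)>0.86$, Lemmas 2 and 3 give
$$\int_0^\infty F^n\lambda_c\,dt\ge F(t_c)^{n-5}\int_0^\infty F^5\lambda_c\,dt\ge(0.86)^{n-5}(0.0058-0.0054)\,\eta(c).$$
Substituting into Equation (5) proves Equation (4).

A system of axes, $n'$ of which are distinct, has value $H_{n'}$. Together with Equation (4), this identifies the maximizers for $5\le n\le d$.

For $n\le4$ and $n<d$, Table 1 exhibits a value above $H_n$. For $n>d\ge2$, adding $(e_1+e_2)/\sqrt2$ to the $d$ axes gives a value above $H_d$, because $|s_1+s_2|/\sqrt2>\|s\|_\infty$ with positive probability. In both cases no system of axes is optimal. □

## 6. Discussion and Open Problems

For Laplace sources, K-means acts as an ICA algorithm over a definite range of dictionary sizes. Below five pairs, even the global optimum with unlimited data mixes the sources. From five to $d$ pairs, cosine-K-means returns exact filters. With $d^\alpha$ centroids and $\alpha>1$, both versions of K-means mostly use sparse combinations of filters.

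The last regime is of practical interest, since Coates et al. (2011) used 1600 centroids in dimension 108. Vinnikov & Shalev-Shwartz (2014) observed that extra centroids seem to yield more filters, and suggested an overcomplete mixing matrix as the reason. Theorem 2, although asymptotic, offers another explanation: new directions appear even when the mixing matrix is square.

Several questions remain open. We do not know the exact lower threshold for standard K-means, or for other sparse laws such as the logistic. We also do not know the maximizers for $2\le n\le4$ and $d>n$. Finally, our results do not say whether Lloyd's algorithm finds the optima described here.

## A. Theorem 1 proofs

Fix a unit vector $c$ with $\eta=\eta(c)>0$, and write $a_i=c_i^2$, $Y=\langle s,c\rangle$ and $G=G_c$. We use the standard fact that convolutions and tail integrals of log-concave functions are log-concave.

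Let $w=\sum_ia_iv_i$, where the $v_i$ are independent standard exponential variables. Since
$$\mathbb E\cos(\omega Y)=\prod_i(1+a_i\omega^2)^{-1}=\mathbb Ee^{-\omega^2w},$$
the variable $Y$ is distributed as a centered Gaussian with random variance $2w$. The same holds for a single source, with $w$ replaced by $v_1$. Put $h(u)=\mathbb P(w>u)-e^{-u}$. Then
$$F(t)-G(t)=\int_0^\infty h(u)K_t(u)\,du,\qquad K_t(u)=\frac{\partial}{\partial u}\mathbb P\big(|\mathcal N(0,2u)|>t\big)=\frac{t\,e^{-t^2/(4u)}}{2\sqrt\pi\,u^{3/2}}. \tag{6}$$

**Lemma 4.** *There is $u_0\in(0,\infty)$ such that $h\ge0$ on $(0,u_0)$ and $h\le0$ on $(u_0,\infty)$. The positive and negative parts of $h$ have the same integral $\theta>0$, which satisfies $\theta\le1/e$ and $\theta^2\le0.311\,\eta$.*

*Proof.* The density of $w$ is log-concave, so the set where it exceeds $e^{-u}$ is an interval. Hence $h$ increases, then decreases, then increases, with $h(0)=h(\infty)=0$. From $\mathbb Ew=1$ and $\mathbb Ew^2=2-2\eta$ we get $\int h=0$ and $\int uh(u)\,du=-\eta\ne0$. This gives $u_0$ and $\theta$.

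Let $\Theta(u)=\int_0^uh=e^{-u}-\mathbb E(w-u)_+$. Then $\Theta\ge0$, $\Theta(u_0)=\theta$ and $\int_0^\infty\Theta=\eta$. By Jensen's inequality, $\Theta(u)\le e^{-u}-(1-u)_+\le1/e$.

The function $1-e^u\Theta(u)=e^u\,\mathbb E(w-u)_+$ is log-concave and is largest at $u=0$, so it is nonincreasing. Thus $\Theta(u)\ge\theta e^{u_0-u}$ for $u\ge u_0$. Also $\Theta(0)=0$ and $\Theta'\le1$, so $\int_0^{u_0}\Theta\ge\theta^2/2$. Altogether, $\eta\ge\theta+\theta^2/2\ge(e+\frac12)\theta^2$. □

**Proof of Lemma 1.** The single crossing follows from a variation-diminishing argument (Karlin, 1968). By Equation (6),
$$\frac{F(t)-G(t)}{K_t(u_0)}=\int_0^\infty h(u)\Big(\frac{u_0}{u}\Big)^{3/2}\exp\Big(\frac{t^2}{4}\Big(\frac1{u_0}-\frac1u\Big)\Big)du,$$
which is strictly decreasing in $t$ by Lemma 4. Since $\mathbb EY^2=\mathbb Es_1^2$, we have $\int t(F-G)\,dt=0$. So $F-G$ changes sign exactly once, from positive to negative, at some point $t_c$.

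Write $t=t_c$ and suppose that $t\le1.97$. We compare $|Y|$ with a variable whose density is first flat and then exponential. This is a standard extremal family for log-concave laws (see, e.g., Jakimiuk et al., 2026).

The density $f$ of $|Y|$ is positive, nonincreasing and log-concave, and $\int_t^\infty f=e^{-t}$. Let $\nu=f(t)e^t$ and $f_1(y)=f(t)e^{-\nu(y-t)}$, so that $f$ and $f_1$ have equal mass on $(t,\infty)$. The concave function $\log(f/f_1)$ vanishes at $t$ and is nonnegative somewhere to the right of $t$. Hence $f\le f_1$ on $[0,t]$, while on $(t,\infty)$ the difference $f-f_1$ is first nonnegative and then nonpositive.

Choose $b\in[0,t]$ so that $f_2=\min(f_1(b),f_1)$ has mass one on $[0,\infty)$. This is possible because the mass is at least one for $b=0$ and at most one for $b=t$. The difference $f-f_2$ is nonincreasing on $[0,b]$ and nonpositive on $[b,t]$. Thus, on each of $[0,t]$ and $(t,\infty)$, it has integral zero and is first nonnegative and then nonpositive. It follows that
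$$\int y^2f_2(y)\,dy\ge\int y^2f(y)\,dy=2.$$

Put $\beta=\nu b$ and $\delta=\beta-\log(1+\beta)$. Then $f_2(y)=\frac{\nu}{1+\beta}\min(1,e^{\beta-\nu y})$, and the condition $\int_t^\infty f_2=e^{-t}$ reads $\nu=1+\delta/t$. We have $\beta>0$, since otherwise $f(y)=e^{-y}$ on $[0,t]$, contradicting $G<F$ there. The second moment of $f_2$ is $\nu^{-2}\big(2+\frac{\beta^2+\beta^3/3}{1+\beta}\big)$, so the last display becomes
$$q(\beta):=\frac{4\delta}{t}+\frac{2\delta^2}{t^2}-\frac{\beta^2+\beta^3/3}{1+\beta}\le0.$$
On the other hand, $q(0)=0$, and for fixed $t\le1.97$,
$$\frac{1+\beta}{\beta}\,q'(\beta)=\frac4t-2+\frac{4\delta}{t^2}-\frac{2\beta^2}{3(1+\beta)}\ \ge\ 0.03+\Big[\delta-\frac{2\beta^2}{3(1+\beta)}\Big].$$
The bracket has derivative $\frac{\beta(\beta-1)}{3(1+\beta)^2}$, so its minimum is $\frac23-\log2>-0.027$. Hence $q(\beta)>0$, a contradiction. □

**Proof of Lemma 2.** As in Haagerup (1981), we pass to characteristic functions. We then compare $c$ with the vector $c^*$ of Section 3.

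*Step 1: an integral formula.* Let $\psi(y)=\int_0^{|y|}F^4$. The integral to be bounded is
$$L=\int_0^\infty F^4(G-F)\,dt=\mathbb E\psi(s_1)-\mathbb E\psi(Y).$$
Expand $F^4$ binomially and use
$$\int_0^{|y|}e^{-jt}dt=\frac2\pi\int_0^\infty\frac{1-\cos\omega y}{j^2+\omega^2}\,d\omega\qquad(j\ge0).$$
Writing $x=\omega^2$ from here on, we obtain
$$L=\frac2\pi\int_0^\infty\Big(\frac1{1+x}-\frac1{\prod_i(1+a_ix)}\Big)\frac{24(35x-24-x^2)}{x(1+x)(4+x)(9+x)(16+x)}\,d\omega .$$
Define $S$, $M$ and $\rho$ by
$$\prod_i(1+a_ix)=1+x+\eta x^2S,\qquad M=\frac{1+x}{S}+\eta x^2,\qquad \rho=\frac{24x(35x-24-x^2)}{(1+x)^2(4+x)(9+x)(16+x)}.$$
Then $L/\eta=\frac2\pi\int_0^\infty\rho/M\,d\omega$. For $c^*$ we have $\eta=\frac14$, $M=M_*:=(1+x/2)^2$, and $L>0.00265$ by Table 1. Therefore, for general $c$,
$$\frac L\eta\ge0.0106-\frac2\pi\int_0^\infty\rho\,\Big(\frac1{M_*}-\frac1M\Big)d\omega. \tag{7}$$

*Step 2: a lower bound on $M$.* Let $\sigma_j$ be the elementary symmetric polynomials of the $a_i$, so that $\sigma_1=1$ and $\sigma_2=\eta$. By Newton's inequalities the sequence $j!\,\sigma_j$ is log-concave. So for $j\ge2$,
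$$\sigma_j\le(2\eta)^{j-1}/j!\le\eta\,(2\eta/3)^{j-2}.$$
Hence $1/S\ge1-2\eta x/3$, which gives $M\ge1+x-\eta x(2-x)/3$. As $\eta\le\frac12$,
$$M\ge1+\tfrac23x+\tfrac16x^2\quad(x\le2),\qquad\qquad M\ge1+x\quad(x\ge2). \tag{8}$$

*Step 3: an upper bound on $M$.* By Cauchy–Schwarz,
$$1-3\eta+3\sigma_3=\sum_ia_i^3\ge\Big(\sum_ia_i^2\Big)^2=(1-2\eta)^2.$$
So $S\ge1+px/3$, where $p=(4\eta-1)_+\in[0,1]$. By convexity in $p$,
$$M\le\frac{1+x}{1+px/3}+\frac{(1+p)x^2}{4}\le\max(M_*,M_1),\qquad M_1=\frac{3(1+x)}{3+x}+\frac{x^2}2 .$$
Now
$$\frac1{M_*}-\frac1{M_1}=\frac{2x(x^2-x-4)}{(2+x)^2(x^3+3x^2+6x+6)}.$$
This is nonpositive for $x\le2.56$, and it is always at most $1/72$. Indeed, the latter claim is equivalent to $x^5+7x^4+186x^2+624x+24\ge122x^3$. By the AM–GM inequality, $x^5+624x\ge49.9x^3$ and $7x^4+186x^2\ge72.1x^3$, which proves it. Thus
$$\frac1{M_*}-\frac1M\le0\quad(x\le2.56),\qquad\qquad\frac1{M_*}-\frac1M\le\frac1{72}\quad(x\ge0). \tag{9}$$

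*Step 4: integration.* The roots of $35x-24-x^2$ are $x_-\in(0.69,0.7)$ and $x_+\in(34,35)$. The function $\rho$ is nonnegative between them and nonpositive elsewhere. We bound the integral in Equation (7) on three ranges.

(a) Let $x\le x_-$. Using Equation (8) for the second bound, we have
$$|\rho|\le\frac{x(1-x/0.7)}{(1+x)^2(1+x/4)},\qquad\frac1M-\frac1{M_*}\le\frac{x(1+x/4)}{3(1+x/2)^2(1+2x/3)}.$$
Moreover, $(1+x)(1+x/2)\ge(1+2x/3)^2$, and $x(1+2x/3)^{-5}\le0.123$, the maximum being at $x=3/8$. So the integrand is at most $0.041\,x(1-x/0.7)$. Integrating over $0\le\omega\le\sqrt{0.7}$, this range contributes at most $0.041\cdot\frac2{15}(0.7)^{3/2}<0.00321$.

(b) For $x_-\le x\le2.56$, the integrand is nonpositive by Equation (9).

(c) For $2.56\le x\le x_+$, the integrand is at most $\rho/72$ by Equation (9). For $x\ge x_+$, it is at most $|\rho|/35$ by Equation (8). Together these contribute at most
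$$\frac1{72}\int_{1.6}^\infty\rho\,d\omega+\Big(\frac1{72}+\frac1{35}\Big)\int_{\sqrt{x_+}}^\infty|\rho|\,d\omega. \tag{10}$$
For $x\ge x_+$ we have $|\rho|\le24(x-34)/x^3$. Integrating from $\omega=\sqrt{34}$ bounds the second integral by $\frac{16}5\cdot34^{-3/2}<0.0162$. For the first integral, partial fractions give
$$\rho=\frac4{(1+x)^2}-\frac{257}{30(1+x)}+\frac{32}{4+x}-\frac{81}{2(9+x)}+\frac{256}{15(16+x)},$$
with antiderivative
$$\frac{2\omega}{1+\omega^2}-\frac{197}{30}\arctan\omega+16\arctan\frac\omega2-\frac{27}2\arctan\frac\omega3+\frac{64}{15}\arctan\frac\omega4 .$$
This tends to $\pi/10$ at infinity and equals $0.0570\ldots$ at $\omega=1.6$. So the first integral is less than $0.258$, and the expression in Equation (10) is less than $0.00428$.

The three ranges contribute less than $0.0075$ in total. Therefore $L/\eta\ge0.0106-\frac2\pi\cdot0.0075>0.0058$. □

**Proof of Lemma 3.** The kernel $K_t$ is largest at $u=t^2/6$, which gives $0\le K_t\le0.926/t^2$. By Equation (6) and Lemma 4,
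$$|G(t)-F(t)|\le0.926\,\theta/t^2.$$
For $t\ge t_0$, the bounds $\theta\le1/e$ and $F>0.86$ then give $|y_c|\le0.103$. Consequently
$$y_c-\log(1+y_c)\le\frac{y_c^2}2+\frac{|y_c|^3}{3(1-|y_c|)}\le0.54\,y_c^2 .$$
The function $F^3$ is concave on $[\log3,\infty)$, and the probability density $3t_0^3t^{-4}$ on $[t_0,\infty)$ has mean $3t_0/2$. By Jensen's inequality,
$$\int_{t_0}^\infty F^3t^{-4}dt\le\frac{F(3t_0/2)^3}{3t_0^3}<0.0372.$$
The integral in the lemma is therefore at most $0.54\cdot0.926^2\cdot0.0372\cdot0.311\,\eta<0.0054\,\eta$. □

## B. Theorem 2 proof

For large $d$, the convex hull of $Z$ is $B=\{y:\|y\|_\infty\le1,\ \|y\|_1\le\alpha\}$. Let $N(c)=\max_{y\in Z}\langle c,y\rangle\le R\|c\|_2$ be its support function.

**Lemma 5.** *Under the assumptions of Theorem 2, take any deterministic families of at most $2n$ unit vectors $c^{(j)}$, and put*
$$\xi=\max_j\big(|\langle s,c^{(j)}\rangle|/\ell-N(c^{(j)})\big)_+ .$$
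*Then $\mathbb E\xi^2\to0$.*

*Proof.* If $\|b\|_2\le1$ and $\lambda\|b\|_\infty\le\frac12$, then
$$\mathbb Ee^{\pm\lambda\langle s,b\rangle}=\prod_i(1-\lambda^2b_i^2)^{-1}\le e^{2\lambda^2}. \tag{11}$$
Taking $\lambda=\frac12$ gives $\mathbb P(\xi>t)\le4n\sqrt e\,e^{-t\ell/2}$. Since $n=e^{(\alpha+o(1))\ell}$, the fourth moment of $\xi$ stays bounded. It therefore suffices to show that $\xi\to0$ in probability.

Fix $\delta\in(0,1)$ and $\lambda=(\alpha+1)/\delta$. For a unit vector $c$, let $I=\{i:|c_i|>1/(2\lambda)\}$, so that $|I|\le4\lambda^2$. We use Markov's inequality with Equation (11) and with $\mathbb Ee^{|s_i|/(1+\delta)}=1+1/\delta$ to obtain
$$\mathbb P\Big(\Big|\sum_{i\notin I}c_is_i\Big|>\delta\ell\Big)\le2e^{2\lambda^2}e^{-(\alpha+1)\ell},$$
$$\mathbb P\Big(\sum_{i\in I}|s_i|>(1+\delta)^2\alpha\ell\Big)\le(1+1/\delta)^{4\lambda^2}e^{-(1+\delta)\alpha\ell}.$$
By a union bound, with probability tending to one neither event occurs for any $c^{(j)}$.

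If $\alpha>1$, then eventually $\ell=\log d$, and $\|s\|_\infty\le(1+\delta)\ell$ with probability at least $1-d^{-\delta}$. If $\alpha=1$, the $\ell_\infty$ constraint in $B$ is redundant. In either case, with probability tending to one, the restriction of $s$ to each of the sets $I$ lies in $(1+\delta)^2\ell B$. Then $|\langle s,c^{(j)}\rangle|/\ell\le(1+\delta)^2N(c^{(j)})+\delta$ for all $j$, so $\xi\le(3R+1)\delta$. □

**Proof of Theorem 2.** We first construct a good dictionary. Fix $\delta\in(0,1)$ and let $r=\lfloor\alpha\rfloor$. Choose disjoint blocks of coordinates of sizes $m_i=\lfloor e^{(1-\delta)z_i\ell}\rfloor$, for $i\in[r+1]$. These fit into $[d]$ when $d$ is large. Let $Z'\subseteq Z$ consist of the vectors that have, for each $i$, the entry $\pm z_i$ at one coordinate of block $i$, and zeros elsewhere. Eventually $|Z'|\le2^{r+1}e^{(1-\delta)\alpha\ell}\le n$. Since $H_m\ge\log(m+1)$,
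$$\mathbb E\max_{y\in Z'}\langle s,y\rangle=\sum_{i=1}^{r+1}z_iH_{m_i}\ge(1-\delta)R^2\ell. \tag{12}$$

For part 1, take a maximizer of Equation (2) and put
$$X=|\langle s,c(s)\rangle|/\ell,\qquad D=\operatorname{dist}(c(s),Z/R)^2=2-2N(c(s))/R.$$
Then $X+RD/2\le R+\xi$, so $\mathbb EX+\frac R2\mathbb ED\le R+o(1)$ by Lemma 5. Comparing with the dictionary $Z'/R$, Equation (12) gives $\mathbb EX\ge(1-\delta)R$ eventually. As $\delta$ is arbitrary, $\mathbb EX\to R$ and $\mathbb ED\to0$.

For part 2, take a minimizer of Equation (1), and define $\xi$ using the directions of its nonzero centroids. Put $y=\mu(s)/\ell$ and
$$X=\frac{\|s\|_2^2-\|s-\mu(s)\|_2^2}{\ell^2}=\frac{2\langle s,y\rangle}{\ell}-\|y\|_2^2,\qquad D=\operatorname{dist}(y,Z)^2=\|y\|_2^2-2N(y)+R^2 .$$
Since $\|y\|_2\le R+\sqrt D$,
$$X+D\le R^2+2\|y\|_2\,\xi\le R^2+2R\xi+2\xi^2+D/2 .$$
Hence $\mathbb EX+\frac12\mathbb ED\le R^2+o(1)$. Comparing with the dictionary $\ell Z'$, Equation (12) gives $\mathbb EX\ge(1-2\delta)R^2$ eventually. So $\mathbb EX\to R^2$ and $\mathbb ED\to0$. The minimum of Equation (1) equals $2d-\ell^2\,\mathbb EX$, which completes the proof. □
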